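# Subgradient-Push Needs Non-Monotone Stepsizes for Its Best Network Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known $O(1/\sqrt T)$ error bound for subgradient-push carries the constant $1/(\eta(1-\mu))$, where $\eta$ bounds the push-sum weights from below and $\mu$ is the mixing rate. This paper determines how far nonnegative stepsizes can reduce that constant, for Lipschitz convex costs in unrestricted dimension, a common initial point, and large $T$. Let $\eta\le 1/2\le\mu$, and ignore factors polynomial in the number $n\ge3$ of agents. The constant cannot be improved by preset stepsizes and averaging weights that are order-optimal for a single agent. Its best worst-case value is $1/\sqrt{\eta(1-\mu)}$ for non-increasing stepsizes and $\sqrt{\ln(1/\eta)/(1-\mu)}$ for arbitrary ones, even with adaptive stepsizes and any output rule. With out-degree weights and connectivity period $L$, the three optimal constants are $n^{(1+o(1))nL}$, $n^{(1/2+o(1))nL}$, and $n^{(1/4+o(1))nL}$.

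## I. Introduction

Distributed algorithms combine the states of neighboring agents through row stochastic [1], doubly stochastic [2], or column stochastic matrices [3]. The last choice leads to push-sum, which computes exact averages over one-way links. Each agent divides its state by an auxiliary weight. On an unbalanced graph this weight can be extremely small, and the division then magnifies the agent's optimization steps.

Nedić and Olshevsky [5] combined push-sum with the distributed subgradient method of [4], and proved an $O(\ln t/\sqrt t)$ rate for the resulting subgradient-push algorithm. Lin and Liu [6], [7] identified the absolute probability sequence of push-sum and obtained the single-agent order $O(1/\sqrt T)$ with the fixed stepsize $1/\sqrt T$. Their leading constant is proportional to $1/(\eta(1-\mu))$. With the estimates of $\eta$ and $\mu$ that they use, it is $n^{(2+o(1))nL}$.

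Earlier lower bounds do not decide whether this constant is needed. In the bounds for general algorithms, the network enters through a term of order $1/T$. This is so for nonsmooth convex costs [8], [9], and for smooth nonconvex costs on directed graphs [10], where repeated gossip makes the dependence on imbalance logarithmic. Bounds for particular algorithms treat particular stepsizes on undirected graphs [11]–[13]. The closest of these is due to Olshevsky [13], who showed that a distributed subgradient method is asymptotically network independent with stepsizes $t^{-p}$, $1/2<p<1$, but need not be when $p=1/2$.

Two questions therefore remain. First, is the constant in [6] a feature of the algorithm or of its analysis? Second, how much can be gained from other stepsizes, or from other ways of using the history of the states? This paper answers both with matching upper and lower bounds. The table gives the coefficient of $1/\sqrt T$ for large $T$, omitting polynomial factors in $n$ in the middle column and factors $n^{o(nL)}$ in the last.

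| | Given $\eta\le\frac12\le\mu$ | Out-degree weights |
|---|---|---|
| Upper bound of [6] | $1/(\eta(1-\mu))$ | $n^{2nL}$ |
| Best preset method that is order-optimal for one agent | $1/(\eta(1-\mu))$ | $n^{nL}$ |
| Best non-increasing stepsizes | $1/\sqrt{\eta(1-\mu)}$ | $n^{nL/2}$ |
| Best nonnegative stepsizes | $\sqrt{\ln(1/\eta)/(1-\mu)}$ | $n^{nL/4}$ |

The main contribution is the lower bounds. Two agents are given costs that drive them in opposite directions, and they obtain useful subgradients only while they are close together. We then count how many useful steps any stepsize sequence can extract.

Several ingredients are borrowed. Pausing between steps is the multi-round gossip of [10], [12]. The maximum of coordinates is the classical hard function [15]. Graphs with exponential imbalance or slow mixing appear in [10], [14].

## II. Subgradient-Push

There are $n$ agents, which communicate at time $t$ over a directed graph $\mathbb G(t)$ with a self-arc at every vertex. Agent $i$ holds a convex, $G$-Lipschitz function $f_i:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1n\sum_i f_i$. In the form used in [6], subgradient-push is

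$$
x_i(t+1)=\sum_j w_{ij}(t)\big[x_j(t)-\alpha(t)g_j(t)\big],\qquad y_i(t+1)=\sum_j w_{ij}(t)y_j(t),
$$

where $y_i(0)=1$ and $g_j(t)$ is a subgradient of $f_j$ at $z_j(t)=x_j(t)/y_j(t)$. All agents start from a point $x_i(0)=z_0$ within Euclidean distance $R$ of a minimizer $z^*$ of $f$.

An *instance* consists of the dimension, the costs, the initial point, and a rule for selecting subgradients. The *error* of a point $z$ is $f(z)-f(z^*)$. A *network* is a sequence of matrices $W(t)=[w_{ij}(t)]$ satisfying the following assumption.

**Assumption 1.** Each $W(t)$ is column stochastic. For some $\beta>0$, we have $w_{ij}(t)\ge\beta$ if $(j,i)$ is an arc of $\mathbb G(t)$, and $w_{ij}(t)=0$ otherwise. For some period $L$, the union of any $L$ consecutive graphs is strongly connected.

Write $\Phi(t,s)=W(t-1)\cdots W(s)$ for $t>s$.

**Definition 1.** The class $\mathcal N(n,\eta,\mu)$ consists of the networks for which there are stochastic vectors $\phi(t)$ with

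$$
y_i(t)\ge\eta,\qquad |\Phi_{ij}(t,s)-\phi_i(t)|\le4\mu^{t-s-1} \tag{1}
$$

for all $i,j$ and $t>s\ge0$. The class $\mathcal D(n,L)$ consists of the networks of period $L$ with *out-degree weights*, meaning that each agent splits equally among its out-neighbors, itself included.

The inequalities (1) are the two properties of push-sum on which the bounds in [6] rest. By [5, Corollary 2], they hold on $\mathcal D(n,L)$ with $\eta=n^{-nL}$ and $\mu=(1-n^{-nL})^{1/L}$.

**Definition 2.** A *method* with horizon $T$ chooses stepsizes $\alpha(0),\dots,\alpha(T-1)\ge0$ and outputs a point. It knows $T,G,R,z_0$ and the whole network. The stepsize $\alpha(t)$ may be any function of the values $f_i(z_i(s))$ and subgradients $g_i(s)$ of all agents at times $s\le t$. The output may be any function of these data for $s<T$.

An *increase* is a time $t$ with $\alpha(t+1)>\alpha(t)$. For a class of networks, $E_m(T)$ is the infimum, over methods that make at most $m$ increases, of the worst error over the class and over all instances.

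Thus $E_0$ concerns non-increasing stepsizes, which include all those considered in [6], and $E_\infty$ concerns all nonnegative stepsizes.

**Theorem 1.** *Let $n\ge3$, $0<\eta\le\frac12\le\mu<1$, $T\ge1$, and $m\in\{0,1,\dots,\infty\}$. Put*

$$
Q=1+\min\Big\{m+\eta(1-\mu)T,\ \frac{(1-\mu)T}{\ln(1/\eta)}\Big\}.
$$

*Then, for the class $\mathcal N(n,\eta,\mu)$,*

$$
\frac{GR}{32\,n\sqrt Q}\le E_m(T)\le\frac{9\sqrt n\,GR}{\sqrt Q}.
$$

The lower bound holds on one time-invariant network. The upper bound uses stepsizes fixed in advance, and the output $\sum_t\alpha(t)z_i(t)/\sum_t\alpha(t)$ of any agent $i$.

The quantity $Q$ can be read as the number of single-agent iterations that $T$ distributed iterations are worth. Non-increasing stepsizes obtain about $\eta(1-\mu)T$ of them. Each increase adds about one more, until the second term of the minimum is reached.

The stepsizes in Theorem 1 are tuned to $\eta$ and $\mu$, whereas the stepsize in [6] is the one a single agent would use. The next result covers every choice of that kind.

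**Definition 3.** A *preset method* fixes in advance the stepsizes and weights $\lambda(0),\dots,\lambda(T)\ge0$ with sum one. Agent $i$ outputs $\sum_t\lambda(t)z_i(t)$, and the error is that of the worst agent. The method is *$C$-optimal* if, for $n=1$, its error is at most $CGR/\sqrt T$ on every instance. For a class of networks, $E^C(T)$ is the infimum of the worst-case error over $C$-optimal preset methods.

The stepsize $R/(G\sqrt T)$ with uniform averaging over $t<T$ is $1$-optimal. Up to scaling, this is the method of [6].

**Theorem 2.** *For each $C\ge1$ there is $c>0$, depending only on $C$, with the following property. Let $n\ge3$ and $0<\eta\le\frac12\le\mu<1$. For the class $\mathcal N(n,\eta,\mu)$ and all sufficiently large $T$,*

$$
\frac{c\,GR}{n^3\,\eta(1-\mu)\sqrt T}\le E^C(T)\le\frac{25\,n\,GR}{\eta(1-\mu)\sqrt T}.
$$

No monotonicity is assumed in Theorem 2. By contrast, Lemma 5 below shows that taking one step every $\lceil\ln^2T\rceil$ iterations gives error at most $3GR\ln T/\sqrt T$ on any network satisfying (1), once $T$ is large enough for that network. A preset method that ignores the network can therefore have a universal constant at the rate $\ln T/\sqrt T$. At the rate $1/\sqrt T$, it must pay the full factor $1/(\eta(1-\mu))$.

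For out-degree weights, the dependence on $n$ and $L$ is as follows.

**Theorem 3.** *Fix $C\ge1$. For the class $\mathcal D(n,L)$ and all $T$ sufficiently large in terms of $n$, $L$, and $C$,*

$$
E^C(T)=n^{(1+o(1))nL}\frac{GR}{\sqrt T},\qquad
E_0(T)=n^{(\frac12+o(1))nL}\frac{GR}{\sqrt T},\qquad
E_\infty(T)=n^{(\frac14+o(1))nL}\frac{GR}{\sqrt T}.
$$

*The terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $L\ge1$ and in such $T$.*

On an individual graph, monotonicity can make the difference between polynomial and superexponential time.

**Corollary 1.** *For every sufficiently large $n$ there is a fixed strongly connected graph on $n$ vertices, with out-degree weights, on which the following holds for all $0<\varepsilon\le n^{-2}$. A preset method guarantees error $\varepsilon GR$ in $O(\varepsilon^{-2}n^2\ln n)$ iterations. Every method with non-increasing stepsizes needs at least $\varepsilon^{-2}n^{(1-o(1))n}$ iterations for the same guarantee.*

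## III. Analysis

We first construct the networks, which involves only push-sum, and then turn to the optimization algorithm.

### A. Push-Sum

The entry $\Phi_{ij}(t,s)$ is the probability that a particle at $j$ at time $s$ is at $i$ at time $t$, if it moves according to the columns of the matrices $W$. Let $\pi(t)=y(t)/n$, the absolute probability sequence found in [6]. Since $\pi(t)=\Phi(t,s)\pi(s)$, the number $\pi_i(t)$ is a convex combination of the entries in row $i$ of $\Phi(t,s)$. Hence (1) gives

$$
\Big|\frac{\Phi_{ij}(t,s)}{y_i(t)}-\frac1n\Big|\le\frac{8\mu^{t-s-1}}{\eta}. \tag{2}
$$

The Dobrushin coefficient of a column stochastic matrix is $1-\min_{j,k}\sum_i\min\{w_{ij},w_{ik}\}$. It is submultiplicative, and it bounds the difference between any two entries of a row. The coefficient of $\Phi(t,s)$ therefore bounds $|\Phi_{ij}(t,s)-\pi_i(t)|$. We use this to verify (1).

The first lemma rests on a counting argument familiar from the study of neighbor-shared graphs [1].

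**Lemma 1.** *Let $n\ge2$ and $L'=\lfloor n/2\rfloor L$. Then $\mathcal D(n,L)\subset\mathcal N(n,n^{-nL},\mu)$ for some $\mu$ with $1/(1-\mu)\le L'n^{L'}$.*

*Proof of Lemma 1:* The set of positions that a particle can occupy never shrinks. It grows in every $L$ steps until it contains all agents, so after $L'$ steps it has more than $n/2$ elements. Any two columns of $\Phi(s+L',s)$ thus have a common row in which both entries are at least $n^{-L'}$.

The coefficient of $\Phi(t,s)$ is then at most $(1-n^{-L'})^{\lfloor(t-s)/L'\rfloor}\le2\mu^{t-s}$, where $\mu=(1-n^{-L'})^{1/L'}\le1-n^{-L'}/L'$. ∎

**Definition 4.** A network is a *twin network* if some permutation of the agents exchanges agents 1 and 2 and preserves every $W(t)$, and if

$$
\Phi_{12}(t,s)\le\min\{\Phi_{11}(t,s),\,y_1(t)\}\qquad\text{for all }t>s.
$$

For such a network, set

$$
K(t,s)=\frac{\Phi_{11}(t,s)-\Phi_{12}(t,s)}{y_1(t)},\qquad
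P(t,s)=\frac{\Phi_{11}(t,s)+\Phi_{12}(t,s)}{y_1(t)}.
$$

The network has *memory* $(\eta_*,\mu_*,H)$, where $0<\eta_*\le\frac12\le\mu_*<1$, if $K(t,s)\ge\mu_*^{t-s}/(2\eta_*)$ whenever $t\ge H$ and $s<t$.

Every twin network satisfies

$$
0\le K(t,s)\le P(t,s)\le K(t,s)+2. \tag{3}
$$

**Remark 1.** The condition $\Phi_{12}(t,s)\le y_1(t)$ holds if every path from 2 to 1 passes through an intermediate agent $j$ whose weight $y_j$ is always at least one. Indeed, for such an agent, $\Phi_{1j}(t,r)\le\Phi_{1j}(t,r)y_j(r)\le y_1(t)$. It remains to condition on the particle's first visit to such an agent.

Given stepsizes, define

$$
b(t)=\sum_{s<t}K(t,s)\alpha(s),
$$

and call $t$ *calm* if $b(t)\le1$. The quantity $b(t)$ will measure how far apart the twins have been driven. The *capacity* of the network is

$$
\operatorname{cap}_m(T)=\sup\sum_{t<T,\ t\text{ calm}}\min\{\alpha(t),1\},
$$

where the supremum is over nonnegative sequences with at most $m$ increases. Time $0$ is always calm, so $1\le\operatorname{cap}_m(T)\le T$.

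**Lemma 2.** *The sum defining the capacity has the following properties.*

1. *An interval of times on which $K(t,s)\ge K_0>0$ for all $s<t$ contributes at most $1+1/K_0$.*
2. *If the network has memory $(\eta_*,\mu_*,H)$, the times $t\ge H$ contribute at most $5(m+1)+16\eta_*(1-\mu_*)T$.*

*Proof of Lemma 2:* 1) The last calm time $t$ of the interval contributes at most one. Since $b(t)\le1$, the earlier stepsizes in the interval sum to at most $1/K_0$.

2) Let $\ell=\lfloor1/(1-\mu_*)\rfloor\ge1/(2(1-\mu_*))$. As $\mu_*^{1/(1-\mu_*)}\ge1/4$, we have $K(t,s)\ge1/(8\eta_*)\ge1/4$ for $t\ge H$ and $0<t-s\le\ell$.

Split $[H,T)$ into at most $m+1$ intervals on which $\alpha$ is non-increasing. By 1), the first $\ell$ times of each interval contribute at most $5$. At every later time of the interval, $b(t)\ge\ell\alpha(t)/(8\eta_*)$. If that time is calm, then $\alpha(t)\le16\eta_*(1-\mu_*)$. ∎

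**Lemma 3.** *Under the hypotheses of Theorem 1, $\mathcal N(n,\eta,\mu)$ contains a time-invariant twin network that has memory $(\eta,\mu,H)$ for some $H$ and satisfies $\operatorname{cap}_m(T)\le16Q$.*

*Proof of Lemma 3:* Call agents $3,\dots,n$ the hub, and let $\gamma=\eta(1-\mu)/(n-2\eta)\le1/8$. Each twin keeps the fraction $\mu$ and spreads $1-\mu$ evenly over the hub. Each hub agent sends $\gamma$ to each twin and spreads $1-2\gamma$ evenly over the hub.

The recursion $y_1(t+1)=\mu y_1(t)+\gamma(n-2y_1(t))$ gives

$$
y_1(t)=y_2(t)=\eta+(1-\eta)(\mu-2\gamma)^t .
$$

Thus $\eta\le y_1(t)\le\min\{1,\eta+\mu^t\}$, and the hub weights, being equal, are at least one. Every column of $W$ spreads at least $1-\mu$ evenly over the hub. The Dobrushin coefficient of $W$ is therefore at most $\mu$, and (1) holds.

With $e_i$ denoting the unit vectors, $W(e_1-e_2)=\mu(e_1-e_2)$. Together with Remark 1, this shows that the network is a twin network with $K(t,s)=\mu^{t-s}/y_1(t)$.

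Let $H=\lceil\ln\eta/\ln\mu\rceil$. For $t\ge H$ we have $y_1(t)\le2\eta$, which gives the claimed memory. For $t<H$ we have $y_1(t)\le2\mu^t$. In both cases $K(t,s)\ge1/2$ whenever $0<t-s<H$. Lemma 2 and the inequality $\ln(1/\mu)\le2(1-\mu)$ now give

$$
\operatorname{cap}_m(T)\le3\Big\lceil\frac TH\Big\rceil\le3+\frac{6(1-\mu)T}{\ln(1/\eta)},\qquad
\operatorname{cap}_m(T)\le3+5(m+1)+16\eta(1-\mu)T .
$$

The smaller of the two bounds is at most $16Q$. ∎

**Lemma 4.** *For all sufficiently large $n$ and every $L\ge1$, the class $\mathcal D(n,L)$ contains the following networks. The asymptotic terms are uniform in $L$.*

1. *A twin network in $\mathcal N(n,n^{-nL},1-1/n)$, time-invariant if $L=1$, with memory $(\eta_*,\frac12,H)$, where $\eta_*=n^{-(1-o(1))nL}$ and $H=O(nL\ln n)$.*
2. *A twin network with $\operatorname{cap}_\infty(T)\le3n^2(1+2qT)$, where $q=n^{-(1/2-o(1))nL}$.*

*Proof of Lemma 4:* A *ladder* consists of a base of $B=\lceil n/\ln n\rceil$ agents, one of which is the root, and a chain $c_1,\dots,c_k$. At all times, each ladder agent sends to itself and to the whole base. At multiples of $L$, the arcs $\text{root}\to c_1\to\cdots\to c_k$ are also present, as are exit arcs from $c_k$ specified below. No other arcs enter the chain.

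A particle in the chain remains there for one more step with probability at most $2/B$. After entering $c_1$, it needs at least $(k-1)L$ steps to reach $c_k$. Suppose that it starts outside the chain, or that it has already moved for $(k-1)L$ steps. Its probability of being at $c_k$ is then at most

$$
q=(2/B)^{(k-1)L}. \tag{4}
$$

1) Take one ladder with $k=n-B-2$, and two further agents 1 and 2. The exit arcs go to both twins. Each twin always sends to itself and to the root. The graph is strongly connected at multiples of $L$.

Every agent always sends at least the fraction $1/n$ to the root. Hence the weight of the root is at least one, and each $W(t)$ has Dobrushin coefficient at most $1-1/n$. Also $W(t)(e_1-e_2)=\frac12(e_1-e_2)$. By Remark 1, this is a twin network with $K(t,s)=2^{-(t-s)}/y_1(t)$.

For $t\ge t_0=(k-1)L$, (4) gives $y_1(t+1)\le y_1(t)/2+nq/B$, and so $y_1(t)\le n2^{-(t-t_0)}+nq$. We may therefore take $\eta_*=nq$ and $H=t_0+\lceil\log_2(1/q)\rceil$.

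2) Take two ladders with $k=\lfloor(n-1)/2\rfloor-B$, whose roots are agents 1 and 2. The exit arcs of both ladders go to each of the one or two remaining agents. These agents always send to themselves and to both roots. Again the graph is strongly connected at multiples of $L$.

The first ladder and the remaining agents together hold weight at least $n/2$. Each of them sends at least the fraction $1/(B+3)$ to agent 1. Thus $y_1(t)\ge1$ for large $n$.

By symmetry, $\Phi(t,s)(e_1-e_2)$ vanishes outside the ladders. It follows that $\Phi_{11}(t,s)-\Phi_{12}(t,s)$ is the probability of going from 1 to 1 without leaving the first ladder. In particular, this is a twin network.

Suppose $t-s\le1/(2q)$. By (4) and a union bound, the particle stays in its ladder until time $t-1$ with probability at least $1/2$. It then moves to the root with probability at least $1/n$. Since $y_1(t)\le n$, we get $K(t,s)\ge1/(2n^2)$. Apply Lemma 2 to intervals of $\lceil1/(2q)\rceil$ consecutive times. ∎

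### B. Subgradient-Push

Rescaling the space and the costs multiplies all stepsizes by one positive number. The errors $E_m$ and $E^C$ are therefore proportional to $GR$, and we take $G=R=1$ from now on. Unrolling the algorithm gives

$$
z_i(t)=z_0-\sum_{s<t}\alpha(s)\sum_j\frac{\Phi_{ij}(t,s)}{y_i(t)}\,g_j(s). \tag{5}
$$

We start with the upper bounds, in which agent $i$ outputs $\hat z_i=\sum_{t<T}\alpha(t)z_i(t)/\sum_{t<T}\alpha(t)$. The next lemma is the argument of [6], carried out without monotonicity.

**Lemma 5.** *Consider a network in $\mathcal N(n,\eta,\mu)$.*

1. *With a constant stepsize $\alpha$, the error of $\hat z_i$ is at most $\dfrac1{2\alpha T}+\dfrac{49n\alpha}{2\eta(1-\mu)}$.*
2. *Let $D\ge1+\ln(16n/\eta)/(1-\mu)$ and $1\le N\le\lceil T/D\rceil$ be integers. Use the stepsize $1/\sqrt{7N}$ at times $0,D,\dots,(N-1)D$, and zero at all other times. Then the error of $\hat z_i$ is at most $\sqrt{7/N}$.*

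*Proof of Lemma 5:* The point $\langle z(t)\rangle=\sum_j\pi_j(t)z_j(t)$ obeys $\langle z(t+1)\rangle=\langle z(t)\rangle-\frac{\alpha(t)}n\sum_jg_j(t)$. By (2) and (5),

$$
\|z_j(t)-\langle z(t)\rangle\|\le\delta(t):=\frac{8n}\eta\sum_{s<t}\mu^{t-s-1}\alpha(s).
$$

Convexity and the Lipschitz bound then give $g_j(t)^\top(\langle z(t)\rangle-z^*)\ge f_j(z_i(t))-f_j(z^*)-3\delta(t)$. Expanding $\|\langle z(t+1)\rangle-z^*\|^2$, summing over $t$, and using Jensen's inequality, we obtain

$$
f(\hat z_i)-f(z^*)\le\frac{1+\sum_t\alpha(t)\big(\alpha(t)+6\delta(t)\big)}{2\sum_t\alpha(t)}.
$$

In case 1), $\delta(t)\le8n\alpha/(\eta(1-\mu))$. In case 2), $\mu^{D-1}\le\eta/(16n)$, so $\delta(t)\le\alpha(t)$ whenever $\alpha(t)>0$. Substitution proves both claims. ∎

When $\beta$ is not too small, $\mu$ can be dropped from the bound. The proof uses the quadratic comparison function associated with an absolute probability sequence [16].

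**Lemma 6.** *Suppose that Assumption 1 holds, that $y_j(t)\ge\eta$ for all $j$ and $t$, and that $T\ge L$. With a constant stepsize $\alpha$, the error of $\hat z_i$ is at most $\dfrac1{2\alpha T}+\dfrac{7n^3L^2\alpha}{\beta\eta}$.*

*Proof of Lemma 6:* Continue the algorithm with $\alpha(t)=0$ for $t\ge T$. Let

$$
V(t)=\sum_jy_j(t)\|z_j(t)-z^*\|^2,\qquad \tilde z_j(t)=z_j(t)-\frac{\alpha(t)g_j(t)}{y_j(t)}.
$$

Let $r(t)$ be the largest value of $\|\tilde z_j(t)-z_l(t+1)\|$ over the arcs $(j,l)$ of $\mathbb G(t)$, and let $\Delta(t)$ be the diameter of the set of points $z_j(t)$.

The point $z_l(t+1)$ is the mean of the points $\tilde z_j(t)$ with weights $w_{lj}(t)y_j(t)$. Each nonzero weight is at least $\beta\eta$. The variance identity and column stochasticity therefore yield

$$
\begin{aligned}
V(t+1)+\beta\eta\,r(t)^2&\le\sum_jy_j(t)\|\tilde z_j(t)-z^*\|^2\\
&\le V(t)-2n\alpha(t)\big[f(z_i(t))-f(z^*)-\Delta(t)\big]+n\alpha(t)^2/\eta .
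\end{aligned}\tag{6}
$$

For every arc $(j,l)$ at time $s$, including self-arcs, $\|z_j(s)-z_l(s+1)\|\le r(s)+\alpha/\eta$. Thus $\|z_j(t)-z_l(t)\|\le2\sum_{s=t}^{t+L-1}(r(s)+\alpha/\eta)$ for every arc present during $[t,t+L)$. These arcs form a strongly connected graph, so

$$
\sum_{t<T}\Delta(t)\le2nL\sum_{s<T+L}r(s)+\frac{2nLT\alpha}{\eta}.
$$

Sum (6) over $t<T+L$, and use $V(0)\le n$ and $4\alpha n^2Lr-\beta\eta r^2\le4\alpha^2n^4L^2/(\beta\eta)$. The result is

$$
2n\alpha\sum_{t<T}\big[f(z_i(t))-f(z^*)\big]\le n+\frac{13\,T\alpha^2n^4L^2}{\beta\eta}.
$$

Jensen's inequality completes the proof. ∎

Both lower bounds use the same construction on a twin network. Write $z=(u,v)$ with $u\in\mathbb R$. Let $h(u,v)$ be convex and even in $u$, and set

$$
f_1=h-u,\qquad f_2=h+u,\qquad f_j=0\quad(j\ge3). \tag{7}
$$

Then $f=2h/n$. The initial point has $u=0$.

When agent 1 uses the subgradient $(\kappa(s)-1,p(s))$, where $(\kappa(s),p(s))$ is a subgradient of $h$, let agent 2 use its mirror image $(1-\kappa(s),p(s))$. By (5) and induction this choice is valid, and the twins are at $(u(t),v(t))$ and $(-u(t),v(t))$, where

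$$
u(t)=\sum_{s<t}K(t,s)\alpha(s)(1-\kappa(s)),\qquad v(t)=v(0)-\sum_{s<t}P(t,s)\alpha(s)p(s). \tag{8}
$$

Below, $h$ is a maximum of finitely many pieces, and $u$ enters only through a term $|u|/2$. Agent 1 differentiates the first maximal piece, reading $|u|$ as $u$. Inductively, $u(t)\ge0$ and $\kappa(t)\in\{0,\frac12\}$. Hence

$$
u(t)\ge b(t)/2. \tag{9}
$$

**Proposition 1.** *On a twin network, every method with at most $m$ increases has error at least $1/\big(8n\sqrt{\operatorname{cap}_m(T)}\big)$ on some instance.*

*Proof of Proposition 1:* Let $N=\lfloor16\operatorname{cap}_m(T)\rfloor+5$ and $\epsilon=1/\sqrt N$. For $\sigma\in\{-1,1\}$ and $v=(v_0,\dots,v_N)$, use (7) with

$$
h_\sigma(u,v)=\max\big\{|u|/2,\ v_1,\dots,v_N,\ \epsilon|v_0-\sigma|\big\}.
$$

Start from $u=v_0=0$ and $v_1=\dots=v_N=2\epsilon$. The costs are $\frac32$-Lipschitz, and the minimum value zero is attained at distance $\sqrt5$. We work with these values of $G$ and $R$ and rescale at the end.

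We claim that the last piece is never maximal at the twins before time $T$. Suppose it first becomes maximal at a time $t^*<T$. Up to that time $v_0=0$, so

$$
u(t^*)\le2\epsilon,\qquad v_j(t^*)\le\epsilon\quad(1\le j\le N).
$$

By (9), $b(t^*)\le4\epsilon$.

Let $I_j$ be the set of times $s<t^*$ at which the piece $v_j$ is used. These sets are disjoint. For $s\in I_j$, (8) gives $u(s)/2\le v_j(s)\le2\epsilon$, and hence $b(s)\le8\epsilon$.

The coordinate $v_j$ has dropped by at least $\epsilon$, so $\sum_{s\in I_j}P(t^*,s)\alpha(s)\ge\epsilon$. It follows that

$$
\epsilon\le\sum_{s\in I_j}K(t^*,s)\alpha(s)+\sum_{s\in I_j}\min\{2\alpha(s),\epsilon\}.
$$

Indeed, this is immediate if $2\alpha(s)\ge\epsilon$ for some $s\in I_j$, and otherwise it follows from (3). Summing over $j$ and dividing by $\epsilon$, we find

$$
N\le4+16\sum_{s<T:\ b(s)\le8\epsilon}\min\Big\{\frac{\alpha(s)}{8\epsilon},1\Big\}\le4+16\operatorname{cap}_m(T).
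$$

The last step applies the definition of capacity to the realized sequence $\alpha/(8\epsilon)$, so it does not matter how that sequence was chosen. The inequality contradicts the choice of $N$, which proves the claim.

All values and subgradients seen by the method are thus the same for the two signs $\sigma$, and so is its output. For one sign, the output has $|v_0-\sigma|\ge1$ and error at least $2\epsilon/n$. Divide by $GR=\frac32\sqrt5$ and use $N\le21\operatorname{cap}_m(T)$. ∎

**Remark 2.** Only the stepsizes of the twins enter this proof. The lower bounds on $E_\infty$ therefore persist if each agent computes its own nonnegative stepsize, by a common rule, from its weights $y_i$, cost values, and subgradient norms. The twins always agree on these data.

The second lower bound has a different mechanism. Optimality for a single agent forces many steps to be taken close together, and those steps can be made to move the network away from the minimizer.

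**Proposition 2.** *For each $C\ge1$ there is $c>0$ with the following property. Consider a twin network that satisfies (1) for some $\eta>0$ and $\mu<1$, and has memory $(\eta_*,\mu_*,H)$. If $T$ is sufficiently large in terms of $C$ and the network, then every $C$-optimal preset method has error at least*

$$
\frac{c}{n^3\eta_*(1-\mu_*)\sqrt T}
$$

*on some two-dimensional instance.*

*Proof of Proposition 2:* Put $\epsilon=C/\sqrt T$, $\rho=1/(8C^2)$, and $\tau=1/(1-\mu_*)\ge2$. Define

$$
M(t)=\sum_{s<t}\alpha(s),\qquad\Lambda(s)=\sum_{t>s}\lambda(t),\qquad a(s)=\alpha(s)\Lambda(s).
$$

A single agent outputs $z_0-\sum_sa(s)g(s)$.

*Step 1: consequences of $C$-optimality.* On $\mathbb R^{T+1}$, with coordinates $\xi_0,\dots,\xi_T$, consider the function $\max_j\xi_j-\frac1{T+1}\sum_j\xi_j$. It is nonnegative and $1$-Lipschitz, and it vanishes at the origin.

Start at the origin. At time $s$ the coordinates $\xi_s,\dots,\xi_T$ are maximal, so we may use the subgradient $e_s-\mathbf 1/(T+1)$. The coordinates of the output sum to zero, and the last one equals $\sum_sa(s)/(T+1)$. As the error is at most $\epsilon$,

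$$
\sum_t\lambda(t)M(t)=\sum_sa(s)\le2\epsilon T. \tag{10}
$$

Next let $N=\lfloor1/(4\epsilon^2)\rfloor$, so that $N\ge\rho T$ for large $T$. Start from $2\epsilon\mathbf 1$ on the function $\max\{0,\xi_1,\dots,\xi_N\}$, using unit vectors or zero as subgradients. Every coordinate of the output must have dropped by at least $\epsilon$, and each step affects at most one coordinate. With $\psi(s)=\min\{a(s)/\epsilon,1\}$, this gives

$$
\sum_s\psi(s)\ge\rho T. \tag{11}
$$

*Step 2: crowded times.* Let $\ell=\lceil8\tau/\rho\rceil$. Then $\rho\ell\ge16$ and $\mu_*^\ell\ge4^{-9/\rho}$. Cut $[0,T)$ into consecutive blocks of length $\ell$, the last possibly shorter. Call $t$ *crowded* if $t\ge H$ and the sum of $\psi$ over the earlier times of its block is at least $\rho\ell/8$.

In each block, the times that fail the second condition contribute at most $\rho\ell/8+1\le3\rho\ell/16$ to (11). For large $T$ there are at most $2T/\ell$ blocks, and $H\le\rho T/8$. Therefore

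$$
\sum_{s\text{ crowded}}a(s)\ge\rho\epsilon T/2. \tag{12}
$$

Let $t$ be crowded, and let $t'$ be the first time of its block. Since $\Lambda$ is non-increasing, the definition and (10) give

$$
\Lambda(t')\big(M(t)-M(t')\big)\ge\epsilon\rho\ell/8\ge\epsilon\tau,\qquad\Lambda(t')M(t')\le2\epsilon T.
$$

For $T\ge\tau$, it follows that $M(t)-M(t')\ge\tau M(t)/(3T)>0$. The memory condition now yields

$$
b(t)\ge\zeta M(t)>0,\qquad\text{where }\ \zeta=\frac{4^{-9/\rho}\,\tau}{6\eta_*T}. \tag{13}
$$

We take $T$ large enough that $\zeta\le1$.

*Step 3: the instance.* Let $\theta=\sqrt\zeta/5$ and $\omega=\rho/(16n)$. Use (7) with $v\in\mathbb R$ and

$$
h(u,v)=\max\{|u|/2-\theta v,\ \omega\theta v\},
$$

starting at the origin. A convex combination of the two pieces shows that $h\ge\omega|u|/4$, so the origin is a minimizer.

These costs are $2$-Lipschitz. By homogeneity, halving them halves every state and divides the error by four. It therefore suffices to bound the error for the costs as written.

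At a crowded time, (3), (8), and (13) give $v(t)\le\theta(b(t)+2M(t))\le3\theta b(t)/\zeta$. Consequently,

$$
(1+\omega)\theta v(t)\le\tfrac6{25}b(t)<\tfrac14b(t)\le u(t)/2.
$$

The first piece is thus used at every crowded time, so that $p(t)=-\theta$. At all other times $p(t)\le\omega\theta$.

By (2), there is $J$, depending only on the network, such that $P(t,s)\ge1/n$ when $t-s\ge J$. If $t\ge H$ and $0<t-s<J$, the memory condition gives $K(t,s)\ge\mu_*^J$. Hence

$$
P(t,s)\ge\frac1n-\mu_*^{-J}K(t,s)\qquad\text{for all }t>s\ge H.
$$

Let $(\hat u,\hat v)$ be the output of agent 1, and let $\hat b=\sum_t\lambda(t)b(t)$. In (8), use the last inequality at crowded times $s$ and use (3) at the others. With (10) and (12), this gives

$$
\hat v\ge\theta\Big(\frac{\rho\epsilon T}{2n}-\mu_*^{-J}\hat b\Big)-\omega\theta\big(\hat b+4\epsilon T\big)
\ge\theta\Big(\frac{\rho\epsilon T}{4n}-(\mu_*^{-J}+1)\hat b\Big).
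$$

If $\hat b\le1$, then $\hat v\ge\theta\rho\epsilon T/(8n)$ for large $T$, because $\epsilon T=C\sqrt T$. The error is then at least

$$
\frac{2\omega\theta\hat v}{n}\ge\frac{\rho^2\zeta\epsilon T}{1600\,n^3}
=\frac{C\rho^2\,4^{-9/\rho}}{9600}\cdot\frac{\tau}{n^3\eta_*\sqrt T}.
$$

If $\hat b>1$, then $\hat u>1/2$ by (9), and the error is at least $\omega/(4n)$. This exceeds the preceding bound for large $T$. None of the thresholds on $T$ depends on the method. ∎

The results of Section II now follow.

*Proof of Theorem 1:* The lower bound is Proposition 1 applied to the network of Lemma 3.

For the upper bound, set

$$
Q_1=\eta(1-\mu)T,\qquad Q_2=1+\min\Big\{m,\frac{(1-\mu)T}{\ln(1/\eta)}\Big\},
$$

so that $Q\le Q_1+Q_2$. The best constant stepsize in Lemma 5 gives $E_m(T)^2\le49n/Q_1$.

Now use the second part of Lemma 5 with the smallest admissible $D$. Since $n\ge3$ and $\eta\le\frac12\le\mu$,

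$$
D\le\frac{1+\ln(16n/\eta)}{1-\mu}\le\frac{3n\ln(1/\eta)}{1-\mu}.
$$

The choice $N=\min\{m+1,\lceil T/D\rceil\}$ makes at most $m$ increases and satisfies $N\ge Q_2/(4n)$. Hence $E_m(T)^2\le28n/Q_2$. Combining the two estimates gives $Q\,E_m(T)^2\le77n$. ∎

*Proof of Theorem 2:* For the lower bound, apply Proposition 2 to the network of Lemma 3. For the upper bound, take $\alpha=1/\sqrt T$ in Lemma 5. ∎

*Proof of Theorem 3:* Let $Z=7n^4L^2n^{nL}$. Lemma 6, with $\beta=1/n$ and $\eta=n^{-nL}$, bounds the error by $1/(2\alpha T)+Z\alpha$. The stepsize $1/\sqrt T$ gives $E^C(T)\le(Z+1)/\sqrt T$, and the best constant stepsize gives $E_0(T)\le\sqrt{2Z/T}$. Lemmas 1 and 5 give $E_\infty(T)\le\sqrt{7D/T}$ with $D=O(n^{nL/2}\,n^2L^2\ln n)$.

For the lower bounds, consider the first network of Lemma 4. Proposition 2 gives $E^C(T)\ge2c/(n^3\eta_*\sqrt T)$. By Lemma 2 and Proposition 1, every method with non-increasing stepsizes has worst-case error at least

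$$
\frac1{8n\sqrt{H+5+8\eta_*T}} \tag{14}
$$

on this network. On the second network of Lemma 4, Proposition 1 gives

$$
E_\infty(T)\ge\frac1{8n^2\sqrt{3(1+2qT)}}.
$$

Take $T$ large and insert the values of $\eta_*$ and $q$. The remaining factors are polynomial in $n$ and $L$, so they are $n^{o(nL)}$ uniformly in $L$. ∎

*Proof of Corollary 1:* Use the first network of Lemma 4 with $L=1$. Lemma 5 applies with $D=O(n^2\ln n)$ and $N=\lceil7/\varepsilon^2\rceil$, which gives the upper bound.

If a method with non-increasing stepsizes guarantees error $\varepsilon$, then (14) gives $64n^2(H+5+8\eta_*T)\ge\varepsilon^{-2}$. For large $n$, the term $64n^2(H+5)=O(n^3\ln n)$ is at most $\varepsilon^{-2}/2$. Thus $T\ge\varepsilon^{-2}/(1024n^2\eta_*)=\varepsilon^{-2}n^{(1-o(1))n}$. ∎

## IV. Conclusion

The best worst-case network constant of subgradient-push has been determined for three classes of nonnegative stepsizes. Up to polynomial factors in $n$, the constant $1/(\eta(1-\mu))$ of Lin and Liu is unavoidable for preset methods that are order-optimal for one agent. Tuned non-increasing stepsizes reduce it to its square root, and pauses make the dependence on $\eta$ logarithmic. Adaptive stepsizes and other output rules give no further gain.

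These lower bounds concern subgradient-push and do not apply to all distributed algorithms. The polynomial factors in $n$ have not been optimized. Proposition 1 also uses a dimension that grows with the required accuracy, and the optimal rates in a fixed dimension are not settled here.
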